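\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nh}{\widehat N}
\newcommand{\ST}{\quad\text{s.t.}\quad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Classification of the Stationarity Concepts Attainable by Smooth Regularization of Vanishing and Disjunctive Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

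\begin{document}
\maketitle

\begin{abstract}
Regularization methods replace a program with vanishing, complementarity or other disjunctive constraints by smooth nonlinear programs, which are solved approximately. We ask which stationarity concepts such a method can guarantee in the limit, if arbitrary smooth constraints, penalty terms, auxiliary variables and positive tolerances are allowed. Our answers rest on a structure theorem: a method with such a guarantee splits the constraint set into finitely many polyhedral sheets, and its guarantee must accept the minimizers and certain mountain passes of every sheet. For constraints on pairs of functions, this gives a necessary and sufficient condition for a concept to be attainable. There are exactly three optimal concepts for vanishing constraints and exactly two for complementarity constraints. In any dimension, M-stationarity is attainable if and only if the constraint set is a union of convex branches none of which contains a relatively open piece of a face of another. For general polyhedral concepts, attainability is algorithmically undecidable.
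\end{abstract}

\section{Introduction}

A \emph{mathematical program with vanishing constraints (MPVC)} \cite{AcK08} has the form
\begin{equation}\label{eq:MPVC}
\min f(x)\ST g(x)\le0,\quad h(x)=0,\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\quad(i=1,\dots,l)
\end{equation}
with continuously differentiable data. It is a special case of the \emph{disjunctive program} \cite{FKO07}
\begin{equation}\label{eq:DP}
\min f(x)\ST F_i(x)\in D_i\quad(i=1,\dots,m),
\end{equation}
where each $D_i$ is a \emph{disjunctive cone}, that is, a nonempty finite union of convex polyhedral cones. Complementarity, switching, cardinality and or-constraints fit the same pattern.

Hoheisel, Pablos, Pooladian, Schwartz and Steverango \cite{HPPSS} compare four regularizations of \eqref{eq:MPVC}. Two of them, modeled on \cite{KDB09,KaS13}, are designed to have M-stationary limits. Once the subproblems are solved only approximately, their limits need not even be weakly stationary. The global regularization, which goes back to Scholtes \cite{Sch01}, has T-stationary limits in both the exact and the inexact case. Kanzow and Schwartz \cite{KaS15} had found a similar loss for complementarity constraints. These results treat one scheme at a time. They leave open the question that a designer of new schemes has to face:
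\begin{center}
\emph{Which stationarity concepts can be guaranteed by some smooth regularization\\ whose subproblems are solved approximately?}
\end{center}
We call such concepts \emph{attainable}. A method may use any $C^1$ constraints and penalty terms, any number of auxiliary variables, and tolerances that tend to zero arbitrarily fast. We only require that it approximates the constraint set and is chosen independently of the objective function. Our results are as follows.
\begin{itemize}
\item For cones in the plane, we characterize all attainable concepts (Theorem~\ref{thm:plane}). This covers the usual pairwise multiplier conditions for vanishing, complementarity, switching and or-constraints. For vanishing constraints there are exactly three optimal concepts (Corollary~\ref{cor:MPVC}). One is T-stationarity. Each of the other two excludes multipliers that T-stationarity accepts, at the price of a sign condition of weak stationarity.
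\item In every dimension, we determine the disjunctive cones for which M-stationarity is attainable (Theorem~\ref{thm:M}). A method with this guarantee necessarily falls apart into convex sheets, one for each branch of the cone.
\item For general polyhedral concepts in arbitrary dimension, no algorithm decides attainability (Theorem~\ref{thm:undec}). The first two results therefore have no effective extension to all such concepts.
\end{itemize}
Whenever a concept in Theorem~\ref{thm:plane} or~\ref{thm:M} is attainable, it is attained by a one-parameter scheme with one auxiliary variable whose subproblems satisfy LICQ.

The closest earlier work is of three kinds. First, M-stationary limits have been obtained by changing the setting: through a stronger notion of approximate stationarity \cite{DHKM}, through subproblems that are themselves disjunctive \cite{LS26}, or for ``well-behaved'' complementarity constraints \cite{WTMP}. Second, T- and C-stationary points are known to be the critical points of the original problem in the sense of Morse theory \cite{DSS12,JRS09,Shi24}, and they have been traced through the Scholtes scheme in \cite{LS25}. Third, Levin, Kileel and Boumal \cite{LKB} determine when one fixed smooth parametrization of a set maps critical points to points without first-order descent directions.

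Our tools have classical sources. The deformation argument comes from mountain pass theory \cite{AR73}; see \cite{JS09} for its use with variational convergence. Deducing convexity from connectedness of level sets follows the idea of Atiyah \cite{At82}. The undecidability result is a reduction from a theorem of Novikov.

Section~\ref{sec:prelim} defines stationarity concepts and methods. Section~\ref{sec:structure} proves the structure theorem, and Section~\ref{sec:class} contains the three main results. Section~\ref{sec:final} discusses their scope.

We write $\|\cdot\|$ for the Euclidean norm, $T_D(z)$ for the Bouligand tangent cone, and $\Nh_D(z):=T_D(z)^\circ$ for its polar. Gradients are column vectors, $e_i$ is the $i$-th unit vector, and $\gph$ denotes the graph of a set-valued map. Convergence of sets is meant in the sense of Painlev\'e and Kuratowski.

\section{Preliminaries}\label{sec:prelim}

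A method for the class \eqref{eq:DP} must in particular handle the model problem
\begin{equation}\label{eq:model}
\min f(z)\ST z\in D
\end{equation}
with a disjunctive cone $D\subseteq\R^d$. We work with \eqref{eq:model} throughout. Proposition~\ref{prop:transfer} carries the positive results over to \eqref{eq:DP}.

\subsection{Multiplier Rules for Disjunctive Cones}

A finite arrangement of hyperplanes through the origin partitions $\R^d$ into relatively open convex cones, its \emph{cells}. We fix an arrangement such that $D$ is a union of cells. If $z$ lies in the cell $\sigma$, then every cell that meets a small neighborhood of $z$ contains $\sigma$ in its closure. For $z\in\sigma\subseteq D$, the set $D$ coincides with $z+T_D(z)$ near $z$, and the cone $N_\sigma:=\Nh_D(z)\subseteq\sigma^\perp$ depends only on $\sigma$.

\begin{definition}
A \emph{(multiplier) rule} for $D$ is a closed set $\Lambda\subseteq D\times\R^d$ such that, for every cell $\sigma$ and every $z\in\sigma$, the set $\Lambda(z):=\{\zeta\mid(z,\zeta)\in\Lambda\}$ is a cone contained in $\sigma^\perp$. A point $z$ is \emph{$\Lambda$-stationary} for $f$ if $-\nabla f(z)\in\Lambda(z)$.
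\end{definition}

The condition $\Lambda(z)\subseteq\sigma^\perp$ is complementary slackness. It implies $\zeta^Tz=0$ on $\Lambda$. \emph{M-stationarity} is the rule given by the limiting normal cone,
\begin{equation}\label{eq:M}
\Lambda^M:=\cl\gph\Nh_D=\bigcup_{\sigma\subseteq D}(\cl\sigma)\times N_\sigma .
\end{equation}

For a vanishing constraint we use the coordinate axes as arrangement and write
\[
D^{V}:=\{(G,H)\mid H\ge0,\ GH\le0\},\qquad \zeta=(\eta^G,-\eta^H).
\]
\emph{Weak stationarity} then means $\eta^GG=\eta^HH=0$, $\eta^G\ge0$, and $\eta^H\ge0$ if $G<0$. At the origin, \emph{T-stationarity} adds $\eta^G\eta^H\le0$, and M-stationarity adds $\eta^G\eta^H=0$.

\subsection{Smooth Regularization Methods}

A \emph{method} for $D$ consists of tolerances $\eps_k>0$ and of $C^1$ data $\pi_k,c_k,b_k$ on $\R^d\times\R^{q_k}$, where $k\in\N$ and $q_k\ge0$. The function $\pi_k$ is scalar, and $c_k,b_k$ have finitely many components. For an objective $f\in C^1(\R^d)$, the $k$-th subproblem is
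\begin{equation}\tag{$R_k(f)$}
\min_{z,y}\ f(z)+\pi_k(z,y)\ST c_k(z,y)\le0,\quad b_k(z,y)=0 .
\end{equation}
A point is \emph{$\eps$-feasible} if $c_{k,j}\le\eps$ and $|b_{k,j}|\le\eps$ for all $j$. As in \cite[Definition~2.3]{HPPSS}, it is \emph{$\eps$-stationary} if, in addition, there are multipliers with
\[
\Big\|\nabla(f+\pi_k)+\sum_j\lambda_j\nabla c_{k,j}+\sum_j\mu_j\nabla b_{k,j}\Big\|_\infty\le\eps,\qquad\lambda_j\ge-\eps,\qquad|\lambda_jc_{k,j}|\le\eps .
\]

\begin{definition}\label{def:method}
A method is \emph{consistent} if the following two conditions hold.
\begin{itemize}
\item[(C1)] For every $z\in D$ there are feasible points $(z^k,y^k)$ of the subproblems, for all large $k$, with $z^k\to z$ and $\pi_k(z^k,y^k)\to0$.
\item[(C2)] If $(z^k,y^k)$ is $\eps_k$-feasible and $z^k\to z$ along a subsequence, then along it $\liminf\pi_k(z^k,y^k)\ge0$, and $\pi_k(z^k,y^k)\to\infty$ if $z\notin D$.
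\end{itemize}
It \emph{guarantees} the rule $\Lambda$ if the following holds for every $f\in C^1(\R^d)$: whenever $(z^k,y^k)$ is $\eps_k$-stationary for $R_k(f)$ along a subsequence, with $z^k\to z$ and $\sup\pi_k(z^k,y^k)<\infty$, the point $z$ is $\Lambda$-stationary for $f$.

A rule is \emph{attainable} if some consistent method guarantees it. It is \emph{optimal} if it is minimal under inclusion among the attainable rules.
\end{definition}

No constraint qualification is imposed on the subproblems, and $y$ may be unbounded. The four schemes of \cite{HPPSS} are consistent for $D^V$ whenever $t_k,\eps_k\downarrow0$. By \cite[Theorem~3.1]{HPPSS}, the global regularization with $\eps_k=O(t_k)$ guarantees T-stationarity.

A guarantee automatically extends to objectives that vary with $k$. Put $\ell_\zeta(z):=-\zeta^Tz$.

\begin{lemma}\label{lem:vary}
Let a method guarantee $\Lambda$. Suppose that, along a subsequence, $(z^k,y^k)$ is $\frac{\eps_k}2$-stationary for $R_k(\ell_{\zeta^k})$, $(z^k,\zeta^k)\to(z,\zeta)$ and $\sup\pi_k(z^k,y^k)<\infty$. Then $(z,\zeta)\in\Lambda$.
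\end{lemma}

\begin{proof}
By continuity we can move each $z^k$ slightly, so that $r_k:=\|z^k-z\|>0$ and the hypotheses hold with $\eps_k$ in place of $\eps_k/2$. Pass to a subsequence in which each $r_k$ is at most a quarter of its predecessor. The balls of radius $r_k/2$ around $z^k$ are then disjoint. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/2$. Define
\[
f(w):=\ell_\zeta(w)-\sum_k\chi\Big(\frac{w-z^k}{r_k}\Big)(\zeta^k-\zeta)^T(w-z^k).
\]
The terms have disjoint supports and $C^1$ norms $O(\|\zeta^k-\zeta\|)$, so $f\in C^1(\R^d)$. Moreover, $\nabla f(z^k)=-\zeta^k$ and $\nabla f(z)=-\zeta$. Apply the guarantee to $f$.
\end{proof}

All our constructions use the next lemma. A \emph{normal pair} of a set given by inequalities is a pair $(z,\zeta)$, where $z$ belongs to the set and $\zeta$ is a nonnegative combination of the gradients of the constraints active at $z$.

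\begin{lemma}\label{lem:realize}
Let $Z_k^1,\dots,Z_k^J\subseteq\R^d$ be given by finitely many $C^1$ inequalities that satisfy LICQ at all feasible points. Suppose that $\bigcup_jZ_k^j\to D$, and that every cluster point of normal pairs of the $Z_k^j$, as $k\to\infty$, lies in the rule $\Lambda$. Then $\Lambda$ is guaranteed by a consistent method with $\pi_k=0$ and $q_k=1$ whose subproblems satisfy LICQ at all feasible points.
\end{lemma}

\begin{proof}
Let $\chi_j:\R\to\R$ be smooth, equal to $1$ near $j$ and to $0$ near the other integers. Impose $\prod_{j=1}^J(y-j)=0$. For each inequality $c(z)\le0$ of $Z_k^j$, impose $\chi_j(y)c(z)+\chi_j(y)-1\le0$. The feasible set is $\bigcup_jZ_k^j\times\{j\}$, and LICQ holds on it.

Fix $k$ and restrict attention to $\|z\|,\|\zeta\|\le k$. For $\eps\le1$, the variable $y$ is bounded on the $\eps$-feasible set. As $\eps\downarrow0$, the $\eps$-feasible points accumulate only at feasible points. The pairs $(z,\zeta)$ for which some $(z,y)$ is $\eps$-stationary for $R_k(\ell_\zeta)$ accumulate only at normal pairs, because LICQ keeps the multipliers bounded. By compactness, we can choose $\eps_k\le1/k$ so that both approximations hold up to distance $1/k$. Consistency and the guarantee follow.
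\end{proof}

\begin{proposition}\label{prop:transfer}
For $i=1,\dots,m$, let a method without penalty term and with tolerances $\eps_k^i$ guarantee the rule $\Lambda_i$ for $D_i$. In \eqref{eq:DP}, replace $F_i(x)\in D_i$ by $F_i(x)-z_i=0$ and the $k$-th constraints of this method on $(z_i,y_i)$. Let $x^k\to x^*$ come from $\eps_k$-stationary points, where $\eps_k\to0$ and $\eps_k\le\frac12\min_i\eps_k^i$. Assume that
\[
\sum_iF_i'(x^*)^T\zeta_i=0,\quad\zeta_i\in\Lambda_i(F_i(x^*))\ \text{for all } i\qquad\Longrightarrow\qquad\zeta=0 .
\]
Then $\nabla f(x^*)+\sum_iF_i'(x^*)^T\zeta_i=0$ for some $\zeta_i\in\Lambda_i(F_i(x^*))$.
\end{proposition}

\begin{proof}
Let $\zeta_i^k$ be the multiplier of $F_i(x)-z_i=0$, and put $s_k:=\max\{1,\|\zeta^k\|\}$. We have $z_i^k\to F_i(x^*)$ and $\nabla f(x^k)+\sum_iF_i'(x^k)^T\zeta_i^k\to0$. Dividing the multipliers by $s_k$ shows that $(z_i^k,y_i^k)$ is $\eps_k$-stationary for the $i$-th model subproblem with objective $\ell_{\zeta_i^k/s_k}$. By Lemma~\ref{lem:vary}, all cluster points of $\zeta_i^k/s_k$ lie in $\Lambda_i(F_i(x^*))$. The assumption therefore rules out $s_k\to\infty$ along a subsequence, and any cluster point of $\zeta^k$ has the required properties.
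\end{proof}

For \eqref{eq:MPVC}, MPVC-LICQ implies the assumption of Proposition~\ref{prop:transfer} for every rule.

\section{The Structure of Smooth Regularization Methods}\label{sec:structure}

In this section we fix a consistent method that guarantees a rule $\Lambda$. Functions of $z$ are also regarded as functions of $(z,y)$.

\subsection{Deformation Lemmas}

We first eliminate the constraints. We use a logarithmic penalty because it controls the products of multipliers and constraint values.

\begin{lemma}\label{lem:merit}
There are functions $P_k\in C^1(\R^{d+q_k})$ with the following properties.
\begin{itemize}
\item[(a)] For every $z\in D$ there are points $(z^k,y^k)$ with $z^k\to z$ and $P_k(z^k,y^k)\to0$.
\item[(b)] If $z^k\to z$ and $\sup P_k(z^k,y^k)<\infty$ along a subsequence, then $z\in D$ and $\liminf P_k(z^k,y^k)\ge0$.
\item[(c)] If, in (b), also $\zeta^k\to\zeta$ and $\|\nabla P_k(z^k,y^k)-(\zeta^k,0)\|\le\eps_k/2$, then $(z,\zeta)\in\Lambda$.
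\end{itemize}
\end{lemma}

\begin{proof}
Choose $\vartheta\in C^1(\R)$ with $\vartheta\ge-2$ and $\vartheta(s)=s$ for $s\ge-1$. Put $\psi_k(s):=\frac{\eps_k}4\log(1+\rho_ks^2)$, with $\rho_k$ so large that $\psi_k(\eps_k/2)>k+2$. Note that $0\le s\psi_k'(s)\le\eps_k/2$. Define
\[
P_k:=\vartheta(\pi_k)+\sum_j\psi_k(\max\{c_{k,j},0\})+\sum_j\psi_k(b_{k,j}).
\]
Then (a) follows from (C1). A point with $P_k\le k$ is $\frac{\eps_k}2$-feasible. In the situation of (b), condition (C2) therefore gives $\liminf\pi_k\ge0$. Hence $\pi_k=\vartheta(\pi_k)\le P_k$ at these points for large $k$, and (C2) gives $z\in D$. In the situation of (c), the multipliers $\lambda_j=\psi_k'(\max\{c_{k,j},0\})$ and $\mu_j=\psi_k'(b_{k,j})$ show that $(z^k,y^k)$ is $\frac{\eps_k}2$-stationary for $R_k(\ell_{\zeta^k})$. Now apply Lemma~\ref{lem:vary}.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $f\in C^1(\R^d)$, and let $A\subset\R^d$ be a compact set without $\Lambda$-stationary points of $f$. Let $O\supseteq A$ be bounded and open, and let $C,\eta>0$. Then there are $C'$ and, for all large $k$, continuous maps $\Gamma_k:[0,1]\times\R^{d+q_k}\to\R^{d+q_k}$ with $\Gamma_k(0,\xi)=\xi$, such that every curve $(z(\tau),y(\tau))=\Gamma_k(\tau,\xi)$ with $P_k(\xi)\le C$ has the following properties.
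\begin{itemize}
\item[(a)] $P_k\le C'$ along the curve. The curve is constant if $z(0)\notin O$, and otherwise $z(\tau)\in O$ for all $\tau$.
\item[(b)] $f(z(\tau'))\le f(z(\tau))+\eta$ whenever $\tau\le\tau'$.
\item[(c)] $z(\tau)\notin A$ for some $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $M:=\sup_O|f|$, $C':=C+2M$, $\bar\theta:=1+(C'+1)/\eta$ and $\Phi_\theta:=\theta f+P_k$. By Lemma~\ref{lem:merit}(b), we have $P_k\ge-1$ on $O\times\R^{q_k}$ for large $k$. For large $k$, we also have
\[
\|\nabla\Phi_\theta\|>\eps_k/2\quad\text{on }A_k:=\{(z,y)\mid z\in A,\ P_k(z,y)\le C'\}\quad\text{for all }\theta\in[1,\bar\theta].
\]
Otherwise Lemma~\ref{lem:merit}(c) would give $z\in A$ and $\theta\ge1$ with $-\theta\nabla f(z)\in\Lambda(z)$.

At a point of $A_k$, let $u$ be the element of least norm in the segment $[\nabla\Phi_1,\nabla\Phi_{\bar\theta}]$. The derivatives of $\Phi_1$ and $\Phi_{\bar\theta}$ in the direction $-u/\|u\|$ are at most $-\|u\|$. They therefore stay below $-\eps_k/2$ on a neighborhood contained in $O\times\R^{q_k}$. We glue these constant directions, and the zero field on the complement of the closed set $A_k$, by a smooth partition of unity. This gives a smooth vector field of norm at most one that vanishes outside $O\times\R^{q_k}$. Its flow exists for all times. Along the flow, $\Phi_1$ and $\Phi_{\bar\theta}$ do not increase, and on $A_k$ they decrease at a rate of at least $\eps_k/2$.

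Consider a trajectory with $z(0)\in O$ that starts at $P_k\le C$. It stays in $O\times\R^{q_k}$, since the complement consists of rest points. Monotonicity of $\Phi_1$ gives $P_k\le C'$. Monotonicity of $\Phi_{\bar\theta}$ gives $\bar\theta\,(f(z(\tau'))-f(z(\tau)))\le C'+1$, and hence (b). Since $-M-1\le\Phi_1\le C+M$, the trajectory cannot remain in $A_k$ for longer than $2(C'+1)/\eps_k$. Rescaling a longer time interval to $[0,1]$ yields $\Gamma_k$.
\end{proof}

Let $\gamma_k:Q\to\R^{d+q_k}$ be continuous maps on a fixed cube $Q$, defined for all large $k$. We call $(\gamma_k)$ a \emph{bounded family} if $\|z\|$ and $P_k$ are bounded above on $\gamma_k(Q)$, uniformly in $k$. By Lemma~\ref{lem:merit}(b), the distance from its $z$-components to $D$ tends to zero uniformly. The maps $\Gamma_k$ turn a bounded family into a bounded family of homotopies.

\begin{lemma}\label{lem:push}
Let $\zeta\notin\Lambda(0)$ and $f(z):=\|z\|^2-\zeta^Tz$. Let $(\gamma_k)$ be a bounded family with $f\circ\gamma_k\le-\kappa$ on $Q_0\subseteq Q$ for some $\kappa>0$. Then there are $\eta>0$ and a bounded family of homotopies, constant on $Q_0$, from $\gamma_k$ to maps $\gamma_k'$ with $f\circ\gamma_k'\le-\eta$ on $Q$.
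\end{lemma}

\begin{proof}
A $\Lambda$-stationary point satisfies $(\zeta-2z)^Tz=0$, and thus $f(z)=-\|z\|^2$. These points form a closed set that does not contain $0$. After decreasing $\kappa$, they all satisfy $f\le-\kappa$. Put $\eta:=\kappa/4$, and choose $\beta>0$ with $f\circ\gamma_k\le\beta-\eta$. Apply Lemma~\ref{lem:flow} with $A=\{-2\eta\le f\le\beta\}$ and $O=\{-\kappa<f<\beta+1\}$. By (b) and (c), every curve starting in $\gamma_k(Q)$ visits $\{f<-2\eta\}$ and therefore ends in $\{f\le-\eta\}$. By (a), the points of $\gamma_k(Q_0)$ do not move.
\end{proof}

\subsection{Decomposition into Sheets}

A sheet is the part of $D$ that can be reached from one starting point by moving continuously within the subproblems. To define it, fix $z_0\in D$ and points $\xi^k$ for $z_0$ as in Lemma~\ref{lem:merit}(a). For $\nu\in\N$, let $E_{k,\nu}$ consist of the $z$-components of all points that can be joined to $\xi^k$ by a path in $\{\|z\|\le\nu,\ P_k\le\nu\}$. Every sequence of sets has a convergent subsequence, possibly with empty limit \cite[Theorem~4.18]{RW98}. We may thus pass to a diagonal subsequence along which $E_{k,\nu}\to E_\nu$ for all $\nu$. Put
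\[
E_\infty:=\bigcup_\nu E_\nu,\qquad E:=\cl E_\infty .
\]
We call $E$ a \emph{sheet} of the method. The construction gives $z_0\in E\subseteq D$, so the sheets cover $D$. It also gives two facts that we use repeatedly.
\begin{itemize}
\item Every point of $E_\infty$ is the limit of the $z$-components of the end points of a bounded family of paths starting at $\xi^k$.
\item Every cluster point of $z$-components of points on such a family lies in $E_\infty$.
\end{itemize}
In particular, any two points of $E_\infty$ are joined, in the limit, by a bounded family of paths through $\xi^k$.

\begin{theorem}\label{thm:sheet}
Every sheet $E$ has the following properties.
\begin{itemize}
\item[(a)] $E$ is a closed union of cells, and $\gph\Nh_E\subseteq\Lambda$.
\item[(b)] For every $\zeta\notin\Lambda(0)$, the set $\{z\in E\mid\zeta^Tz>0\}$ is connected.
\item[(c)] If $\Lambda=\Lambda^M$, then $E$ is convex.
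\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $z\in E$, and suppose that $\zeta^T(w-z)\le c\|w-z\|^2$ for some $c\ge0$ and all $w\in E$ near $z$. We claim that $\zeta\in\Lambda(z)$. Otherwise, put $f(w):=(c+1)\|w-z\|^2-\zeta^T(w-z)$. Some closed ball $A$ of radius $r$ around $z$ contains no $\Lambda$-stationary point of $f$ and satisfies $f(w)\ge\|w-z\|^2$ on $E\cap A$. Take a point of $E_\infty\cap\inte A$ with $f<r^2/2$. Apply Lemma~\ref{lem:flow} with $\eta=r^2/4$ to the end points that approximate it. The resulting curves cross $\partial A$ at points with $f\le3r^2/4$. A cluster point of these crossings lies in $E\cap\partial A$, where $f\ge r^2$. This contradiction proves the claim.

Now let $z\in E\cap\sigma$ for a cell $\sigma$, let $u\in\spn\sigma$, and put $\delta(s):=\dist(z+su,E)^2$. We argue as in the invariance theorem of Brezis \cite{Br70}. For small $|s|$, a point $w\in E$ nearest to $z+su$ lies in a cell whose closure contains $\sigma$. The claim gives $z+su-w\in\Lambda(w)$, so this vector is orthogonal to $u$. Hence
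\[
\delta(s')\le\|z+s'u-w\|^2=\delta(s)+(s'-s)^2\|u\|^2 .
\]
Exchanging $s$ and $s'$ shows that $\delta$ has derivative zero near $0$, so it vanishes there. Thus $E\cap\sigma$ is open and closed in $\sigma$, and $E$ is a union of cells. Consequently every $\zeta\in\Nh_E(z)$ satisfies the hypothesis of the claim with $c=0$.

(b) By (a), the set has finitely many components. Each is relatively open in $E$ and invariant under positive scaling. Suppose there are two. Then each contains a point of $E_\infty$ at which $f(z)=\|z\|^2-\zeta^Tz$ is negative. Join these two points by a bounded family of paths. By Lemma~\ref{lem:push}, we can move the paths into $\{f\le-\eta\}$ while keeping their end points. A subsequential Hausdorff limit of their $z$-components is a connected subset of $E\cap\{f\le-\eta\}$ that contains both points. Since $\zeta^Tz>0$ on this set, we have a contradiction.

(c) Let $z\ne z'$ belong to $E_\infty$, and let $\delta>0$. Choose $f(w)=\frac12w^TBw-v^Tw$ with $B$ positive definite, and a level $\beta>\max\{f(z),f(z')\}$, such that the ellipsoid $\{f\le\beta\}$ lies in the open $\delta$-neighborhood of the segment $[z,z']$. These conditions persist under small changes of $v$. We may therefore assume that $v$ lies in none of the finitely many proper subspaces
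\[
B(\spn\sigma')+\sigma^\perp,\qquad\sigma,\sigma'\text{ cells with }\dim\sigma'<\dim\sigma .
\]
By \eqref{eq:M}, an M-stationary point $w$ satisfies $w\in\cl\sigma$ and $v-Bw\in N_\sigma$ for some $\sigma$. The choice of $v$ forces $w\in\sigma$, so $-\nabla f(w)\in\Nh_D(w)$. Since $f$ is strictly convex, $w$ is a strict local minimizer on $D$, and each cell contains at most one such point.

Call these points $w_1,\dots,w_s$. Choose disjoint closed balls $B_j$ around them, of radius at most $\delta$, such that $w_j$ is the only minimizer of $f$ on $D\cap B_j$. Then choose $\eta>0$ with
\[
f>f(w_j)+3\eta\ \text{ on }D\cap\partial B_j\ \text{ for all }j,\qquad\max\{f(z),f(z')\}<\beta-\eta .
\]
Join $z$ and $z'$ by a bounded family of paths $\gamma_k$, and choose $\beta'$ with $f\circ\gamma_k\le\beta'-\eta$. Apply Lemma~\ref{lem:flow} with
\[
A:=\{f\le\beta'\}\setminus\bigcup_jU_j,\qquad U_j:=\{w\in\inte B_j\mid f(w)<f(w_j)+\eta\}.
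\]
Every curve starting on $\gamma_k$ visits some $U_j$, and from then on satisfies $f<f(w_j)+2\eta$. For large $k$ it cannot reach $\partial B_j$ afterwards, by Lemma~\ref{lem:merit}(b). The deformed path $\Gamma_k(1,\gamma_k(\cdot))$ thus lies over $\bigcup_jB_j$. Being connected, it lies over a single ball $B_j$.

The curves of the two end points stay in $\{f\le\beta\}$ and end in this ball. Together with the deformed path, they form a bounded family of paths that joins $z$ to $z'$ within distance $3\delta$ of $[z,z']$. Let $w$ be a point strictly between $z$ and $z'$. For large $k$, these paths cross the hyperplane through $w$ orthogonal to $z'-z$. Hence $\dist(w,E)\le3\delta$. As $\delta$ was arbitrary, $[z,z']\subseteq E$. Since $E=\cl E_\infty$, the sheet is convex.
\end{proof}

For $z\in E\subseteq D$ we have $\Nh_D(z)\subseteq\Nh_E(z)$. Part (a) therefore shows that \emph{every attainable rule contains $\Lambda^M$}.

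\section{Attainable Stationarity Concepts}\label{sec:class}

\subsection{Constraints on Pairs of Functions}

For a disjunctive cone $E\subseteq\R^2$, define
\[
\Lambda_E:=\cl\Big(\gph\Nh_E\ \cup\ \big\{(0,\zeta)\ \big|\ \{z\in E\mid\zeta^Tz>0\}\text{ is disconnected}\big\}\Big).
\]
The first part describes the local minimizers of linear functions on $E$. The second describes their mountain passes.

\begin{theorem}\label{thm:plane}
Let $D\subseteq\R^2$ be a disjunctive cone. A rule $\Lambda$ for $D$ is attainable if and only if
\[
D=E_1\cup\dots\cup E_J\qquad\text{and}\qquad\Lambda_{E_1}\cup\dots\cup\Lambda_{E_J}\subseteq\Lambda
\]
for some nonempty closed unions of cells $E_1,\dots,E_J$. In this case it is attained by a method as in Lemma~\ref{lem:realize}.
\end{theorem}

\begin{proof}
If $\Lambda$ is attainable, take the sheets of a method that guarantees it. By Theorem~\ref{thm:sheet}(a) and (b), there are finitely many, and each satisfies $\Lambda_E\subseteq\Lambda$.

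For the converse, fix $E=E_j$. By Lemma~\ref{lem:realize}, it suffices to find sets $Z(t)\to E$ $(t\downarrow0)$ that satisfy LICQ and whose normal pairs accumulate only in $\Lambda_E$. Recall that the squared distance to a closed convex set $C$ is $C^1$ with gradient $2(z-\Pi_Cz)\in\Nh_C(\Pi_Cz)$, where $\Pi_C$ is the projection. If $E$ is convex, the constraint $\dist(z,E)^2\le t^2$ therefore suffices. Otherwise $\R^2\setminus E$ is a finite disjoint union of open sectors $S$ whose edges lie in $E$. We impose one constraint for each sector.

If the angle of $S$ is at least $\pi$, then $C:=\R^2\setminus S$ is convex, and we impose $\dist(z,C)^2\le t^2$. At an active point, $\Pi_Cz$ lies in $E$ and has distance $t$ from $z$. The gradient belongs to $\Nh_C(\Pi_Cz)\subseteq\Nh_E(\Pi_Cz)$.

If the angle of $S$ is less than $\pi$, choose $z_S$ such that the closed unit ball around $z_S$ lies in $S$. We impose
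\[
t^2-\dist(z,tz_S+\cl S)^2\le0 .
\]
The active set consists of two half-lines and a circular arc between them. Each half-line runs within distance $O(t)$ of an edge of $S$. On it, the gradient is orthogonal to this edge and points into $S$, so it lies in $\Nh_E$ at all nonzero points of the edge. The open arc lies within distance $O(t)$ of the origin. On it, the gradient $\zeta$ satisfies $\zeta^Tw>0$ for all $w\in\cl S\setminus\{0\}$. The two edges of $S$ then lie in different components of $\{w\in E\mid\zeta^Tw>0\}$, and hence $(0,\zeta)\in\Lambda_E$.

Each constraint can be active or violated only inside its own sector, and its gradient is nonzero where it is active. So LICQ holds. Finally, $Z(t)$ contains $E$ and lies within distance $O(t)$ of it.
\end{proof}

For vanishing constraints, write $D^V=\mathcal Q\cup\mathcal R$ with the quadrant $\mathcal Q:=\{G\le0\le H\}$ and the ray $\mathcal R:=\{G\ge0,\ H=0\}$. Let $\mathcal L:=\{H=0\}$ be the line through $\mathcal R$. Table~\ref{tab:rules} lists three rules, computed directly from the definition of $\Lambda_E$.

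\begin{table}[htb]
\caption{The optimal rules for a vanishing constraint. At all other points they agree with weak stationarity.}\label{tab:rules}
\centering
\begin{tabular}{llll}
\toprule
name & rule & at $G=H=0$ & at $G<0=H$\\
\midrule
T-stationarity & $\Lambda_{D^V}$ & $\eta^G\ge0,\ \eta^G\eta^H\le0$ & $\eta^G=0,\ \eta^H\ge0$\\
ray rule & $\Lambda_{\mathcal Q}\cup\Lambda_{\mathcal R}$ & $\eta^G\le0$ or $\eta^H\ge0$ & $\eta^G=0,\ \eta^H\ge0$\\
line rule & $\Lambda_{\mathcal Q}\cup\Lambda_{\mathcal L}$ & $\eta^G\ge0,\ \eta^G\eta^H\ge0$ & $\eta^G=0,\ \eta^H$ free\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:MPVC}
Let the arrangement consist of the coordinate axes.
\begin{itemize}
\item[(a)] A rule for $D^V$ is attainable if and only if it contains one of the three rules in Table~\ref{tab:rules}. These are exactly the optimal rules.
\item[(b)] A rule for the complementarity cone $\{z\ge0,\ z_1z_2=0\}$ is attainable if and only if it contains C-stationarity ($\zeta_1\zeta_2\ge0$ at the origin) or A-stationarity \cite{FK05} ($\zeta_1\le0$ or $\zeta_2\le0$ at the origin). These are exactly the optimal rules.
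\end{itemize}
\end{corollary}

\begin{proof}
(a) The three rules are attainable by Theorem~\ref{thm:plane}, and none of them contains another. Conversely, consider a covering as in that theorem. If some $E_j$ equals $D^V$, then $\Lambda$ contains T-stationarity. Otherwise one member is $\mathcal Q$, and another member $E$ is a union of half-axes that includes $\mathcal R$. If $E=\mathcal R$ or $E=\mathcal L$, we obtain the ray rule or the line rule. In the remaining cases $E$ contains the positive $H$-axis. Then $\Lambda_E$ contains $\{0\}\times\R^2_+$ and $\mathcal R\times(\{0\}\times\R)$, so $\Lambda_{\mathcal Q}\cup\Lambda_E\supseteq\Lambda_{D^V}$.

(b) A covering contains either the whole cone or each of its two rays. These cases give C- and A-stationarity, respectively, and neither rule contains the other.
\end{proof}

\subsection{M-Stationarity in Arbitrary Dimension}

Below, the faces of a convex polyhedral cone are nonempty and include the cone itself.

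\begin{theorem}\label{thm:M}
Let $D\subseteq\R^d$ be a disjunctive cone. Then M-stationarity is attainable if and only if $D=C_1\cup\dots\cup C_J$ with convex polyhedral cones such that
\begin{equation}\label{eq:faces}
\dim(C_i\cap F)<\dim F\qquad\text{for all }i\ne j\text{ and all faces }F\text{ of }C_j .
\end{equation}
In this case it is attained by a method as in Lemma~\ref{lem:realize}.
\end{theorem}

\begin{proof}
Call $z\in C_j$ a \emph{free point} of $C_j$ if $D$ and $C_j$ coincide near $z$.

Assume \eqref{eq:faces}. Then the free points of $C_j$ are dense in each of its faces. At these points $\Nh_{C_j}=\Nh_D$. Since $\Nh_{C_j}$ is constant on the relative interior of each face, we obtain $\gph\Nh_{C_j}\subseteq\Lambda^M$. Hence Lemma~\ref{lem:realize} applies to $Z_k^j:=\{z\mid\dist(z,C_j)^2\le k^{-2}\}$.

Conversely, let $C_1,\dots,C_J$ be the distinct sheets of a consistent method that guarantees $\Lambda^M$. By Theorem~\ref{thm:sheet} they are closed convex unions of cells, and hence convex polyhedral cones. They also satisfy $\gph\Nh_{C_j}\subseteq\Lambda^M$.

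Let $F$ be a face of $C_j$. It is a union of cells, and the cells $\sigma_0\subseteq F$ with $\dim\sigma_0=\dim F$ have a dense union in $F$. For $z$ in such a cell, the convex cone $\Nh_{C_j}(z)$ has dimension $d-\dim\sigma_0$. By \eqref{eq:M}, it is covered by the cones $N_\sigma$ with $\sigma_0\subseteq\cl\sigma$. For $\sigma\ne\sigma_0$ these have smaller dimension. As $N_{\sigma_0}$ is closed, it follows that $\Nh_{C_j}(z)\subseteq N_{\sigma_0}=\Nh_D(z)$. Taking polars gives $T_D(z)\subseteq T_{C_j}(z)$, so $z$ is free. Thus the free points of every sheet are dense in each of its faces.

Suppose now that $\dim(C_i\cap F)=\dim F$ for some $i\ne j$. Then $C_i$ contains a free point of $C_j$. Arbitrarily close to it there are free points of $C_i$, and near these $C_i=D=C_j$. So the two cones have the same span, and their relative interiors intersect. Since they are distinct, a proper face of one of them meets the relative interior of the other. This intersection is relatively open in that face and contains no free point of the first cone, a contradiction.
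\end{proof}

\begin{corollary}\label{cor:M}
Let $D$ be a nonconvex disjunctive cone.
\begin{itemize}
\item[(a)] If $D$ is a finite union of subspaces, then M-stationarity is attainable. For $d=2$, this is the only such case.
\item[(b)] If some point of $D$ lies on no affine line contained in $D$, then M-stationarity is not attainable.
\item[(c)] No consistent method for which $D\times\{0\}$ is feasible, with $\pi_k=0$ on it, guarantees M-stationarity.
\end{itemize}
\end{corollary}

\begin{proof}
Subspaces none of which contains another satisfy \eqref{eq:faces}. If \eqref{eq:faces} holds with $J\ge2$, then $\{0\}$ is not a face of any $C_j$, so every $C_j$ is a union of parallel lines. This proves (b). In the plane, it leaves only lines and half-planes as branches. A half-plane contains a ray of every line through the origin, so it would violate \eqref{eq:faces}. This proves (a). In (c), the connected set $D$ is itself a sheet, contrary to Theorem~\ref{thm:sheet}(c).
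\end{proof}

\subsection{General Polyhedral Rules}

The criteria of Theorems~\ref{thm:plane} and~\ref{thm:M} can be checked by inspecting finitely many unions of cells. They involve only connectedness. For other rules, the fundamental group enters.

\begin{theorem}\label{thm:undec}
No algorithm decides whether a given rule $\Lambda$ for a given disjunctive cone $D\subseteq\R^d$ is attainable. Here $d$ is part of the input, the arrangement is rational, and $\Lambda$ is a finite union of rational polyhedral cones.
\end{theorem}

We use two published results.
\begin{itemize}
\item[(N)] There is a computable sequence of triangulated homology $5$-spheres such that no algorithm decides which of them are simply connected (Novikov; see \cite{VKF74,CL06}). Removing an open top simplex gives finite complexes $\Sigma$ with the same fundamental groups and the integral homology of a point. Such a complex is contractible if it is simply connected.
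\item[(S)] A compact, smooth, simply connected $h$-cobordism of dimension at least six is a product. For a cobordism between manifolds with boundary, the same holds provided its lateral boundary is a product \cite{Sm62,Mi65}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
From $\Sigma$ as in (N), we construct a rule that is attainable if and only if $\Sigma$ is simply connected.

\emph{Step 1: The rule.} If $\Sigma$ has $m$ vertices, it is homeomorphic to the subcomplex $\{p\in[0,1]^m\mid\supp p\in\Sigma,\ \max_ip_i=1\}$ of the unit cube. Let $N:=m+3$; note that $N\ge7$. Translate this subcomplex into $\{2\}\times\R^m\times\{0\}^2$ so that one of its vertices is $2e_1$, and add the segment $[-2e_1,4e_1]$. The result $L$ is a subcomplex of the cubical lattice in $\R^N$ and is homotopy equivalent to $\Sigma$. Define
\[
K:=L+[-\tfrac14,\tfrac14]^N,\qquad D:=\{(rp,r)\mid p\in K,\ r\ge0\}\subset\R^{N+1}.
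\]
Collapsing the intervals $[j-\frac14,j+\frac14]$, $j\in\Z$, in each coordinate shows that the inclusion $L\subset K$ is a homotopy equivalence. The cone $D$ is a union of cells of the arrangement $z_{N+1}=0$, $4z_i=jz_{N+1}$ $(i\le N,\ |j|\le20)$. Write $\zeta=(n,\omega)\in\R^N\times\R$ and $n=(n_1,n')$. With the open polyhedral cones
\[
O_1:=\{\omega>6\|n\|_1\},\qquad O_2:=\{-n_1>20(\|n'\|_1+|\omega|)\},
\]
define the rule
\[
\Lambda:=(D\times\{0\})\ \cup\bigcup_{\sigma\subseteq\partial D}(\cl\sigma)\times\big(\sigma^\perp\setminus(O_1\cup O_2)\big).
\]
All these data can be computed from $\Sigma$.

\emph{Step 2: If $\Lambda$ is attainable, then $K$ is simply connected.} Fix a consistent method that guarantees $\Lambda$. Lemma~\ref{lem:push} applies to
\[
f_1(z):=\|z\|^2-5z_{N+1}\qquad\text{and}\qquad f_2(z):=\|z\|^2+z_1 .
\]
On $D$ we have $f_1\le f_2$. Let $\gamma$ be a loop in $L$ based at $-e_1$. For small $r>0$, the loop $(r\gamma,r)$ lies in $\inte D\cap\{f_1<0\}$, and its base point $w_0$ satisfies $f_2(w_0)<0$. Choose $\delta>0$ such that these statements persist on closed $3\delta$-neighborhoods. Divide the loop by points $w_0,w_1,\dots,w_s=w_0$ into arcs of diameter less than $\delta$.

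Start from points for $w_0$ as in Lemma~\ref{lem:merit}(a). For $j=1,\dots,s$ in turn, apply Lemma~\ref{lem:flow} with
\[
f(z)=\|z-w_j\|^2,\qquad A=\{\delta/2\le\|z-w_j\|\le3\delta\},\qquad\eta=\delta^2/2 .
\]
This is possible because $\Lambda(z)=\{0\}$ on $\inte D$. The $j$-th curve starts within $2\delta$ of $w_j$, stays within $3\delta$, and ends within $\delta$. Concatenation gives a bounded family of paths $\alpha_k$. Their $z$-components, closed up by a short segment, are homotopic to $(r\gamma,r)$ in $\inte D$.

By Lemma~\ref{lem:push} for $f_2$, there is a bounded family of homotopies with fixed end points from $\alpha_k$ to paths $\alpha_k'$ on which $f_2$ is uniformly negative. Regard these homotopies as maps on a square. Bounded families approach $D$, so $f_1$ is uniformly negative on the boundary of the square. By Lemma~\ref{lem:push} for $f_1$, we can change the maps, keeping their boundary values, so that $f_1$ is uniformly negative on the whole square. Then $z_{N+1}$ is positive and bounded away from zero.

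Now compose with $z\mapsto(z_1,\dots,z_N)/z_{N+1}$. For large $k$, this deforms $\gamma$, within any prescribed neighborhood of $K$, into any prescribed neighborhood of the box $K\cap\{p_1\le0\}$. The box is convex, and the polyhedron $K$ is a neighborhood retract. Hence $\gamma$ is null-homotopic in $K$.

\emph{Step 3: Smoothing $K$.} From now on, let $\Sigma$, and hence $K$, be contractible. For $0<t<1/8$, convolve the indicator function of $K$ in each coordinate with an even smooth probability density that is positive exactly on $(-t,t)$. Call the result $u_t$, and put $K_t:=\{u_t\ge1/2\}$. Then $K_t\subset[-5,5]^N$ and $K_t\to K$.

Membership in $K$ changes only when a coordinate crosses $\Z\pm\frac14$, and it is preserved when that coordinate moves toward the nearest integer. So $u_t$ is locally the mean of a monotone Boolean function of independent variables. It follows that $u_t$ is nondecreasing along the field $(-\sin2\pi p_i)_i$, with positive derivative wherever $0<u_t<1$. Thus $K_t$ is a smooth compact domain. The orbits that meet $\partial K$, and those that meet $\partial K_t$, are exactly the orbits that run from a rest point outside $K$ to a rest point inside $K$. Each of them crosses both boundaries once. Sliding along the orbits gives a homeomorphism $K_t\cong K$.

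By the choice of $N$, we have $K=K'\times[-\frac14,\frac14]^2$, where $K'$ is a compact contractible manifold by the same argument. By duality, $\partial K'$ is connected and $\partial K$ is a homology sphere. Van Kampen's theorem, applied to the two parts of the boundary of this product, shows that $\partial K\cong\partial K_t$ is simply connected.

For $-2\le p_1\le\frac32$ and for $\frac52\le p_1\le4$, the set $K_t$ is a cylinder over a smooth star-shaped disc. The parts of $\partial K_t$ in $\{p_1\le1\}$ and $\{p_1\ge3\}$ are radial graphs over hemispheres, and hence discs. The rest of $\partial K_t$ is therefore a simply connected $h$-cobordism between spheres. It is the lateral boundary of $W:=K_t\cap\{1\le p_1\le3\}$. The set $W$ is a deformation retract of $K_t$, so it is an $h$-cobordism between two discs. Applying (S) twice shows that $W$ is a product.

Thus $W$ carries a smooth field $V$, tangent to the lateral boundary and transversal to the ends, all of whose orbits run from $\{p_1=3\}$ to $\{p_1=1\}$. Near the ends, both $V$ and $-e_1$ strictly decrease $p_1$ and are tangent to the lateral boundary. By interpolation we may assume that $V=-e_1$ there. Extend $V$ to the rest of $K_t$ as $-\chi(p_1)e_1$, where $\chi\ge0$ is smooth, $\chi=1$ on $[-\frac32,\infty)$ and $\chi=0$ on $(-\infty,-\frac74]$. Then extend it to a compactly supported smooth field on $\R^N$, with flow $\Theta_s$.

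The set $K_t$ is forward invariant, and so is each $\Theta_s(K_t)$ with $s\ge0$. Its outer normals $n$ therefore satisfy $n^TV\le0$. In particular, for some $T>0$,
\begin{equation}\label{eq:sweep}
n_1\ge0\ \text{ at all }p\in\partial\Theta_s(K_t)\text{ with }|p_1|\le1,\qquad\Theta_T(K_t)\subset\{p_1\le-1\}.
\end{equation}

\emph{Step 4: The method.} Since $\int_0^tdr/r=\infty$, there are $r_0\in(0,t)$ and a smooth function $s\ge0$ with
\[
s(r_0)=T,\qquad s(r)=0\ \text{ for }r\ge t,\qquad|rs'(r)|\max_p\|V(p)\|_\infty\le\tfrac18 .
\]
Define
\[
Z(t):=\big\{(rp,r)\ \big|\ r_0-r\le0,\ \tfrac12-u_t(\Theta_{-s(r)}(p))\le0\big\}.
\]
To define the second constraint on all of $\R^{N+1}$, replace $r$ in it by a smooth positive function that equals $r$ for $r\ge r_0$. We have $Z(t)\to D$. Where the second constraint is active, its gradient has the form $(n,-n^Tp-rs'(r)n^TV(p))$ with a nonzero outer normal $n$ of $\Theta_{s(r)}(K_t)$ at $p$. Hence LICQ holds, and every normal pair has $\zeta=(n,\omega)$ with
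\[
\omega=-n^Tp-a-\lambda,\qquad|a|\le\|n\|_1/8,\qquad\lambda\ge0,\qquad\lambda(r-r_0)=0,
\]
where $n$ is such a normal or zero. This gives $\omega\le6\|n\|_1$, so $\zeta\notin O_1$.

Suppose that $\zeta\in O_2$. Then $n_1<0$, $|a|\le|n_1|/4$ and $|\omega|+5\|n'\|_1<|n_1|/4$. Therefore
\[
\big|\,|n_1|p_1-\lambda\,\big|<|n_1|/2 .
\]
If $\lambda=0$, then $|p_1|<1/2$, and the first part of \eqref{eq:sweep} contradicts $n_1<0$. If $\lambda>0$, then $r=r_0$ and $p_1\le-1$, which contradicts the displayed inequality. So $\zeta\notin O_2$.

As $O_1$ and $O_2$ are open, every cluster point $(z,\zeta)$ of normal pairs for $t\downarrow0$ satisfies $\zeta\notin O_1\cup O_2$. For $z=0$, this means $(z,\zeta)\in\Lambda$. For $z=(rp,r)\ne0$, we eventually have $s=0$ and $\lambda=0$ near $z$. Hence $\zeta=(n,-n^Tp)$, where $n_i=0$ unless $p_i\in\Z\pm\frac14$, and $n=0$ unless $p\in\partial K$. Thus $\zeta$ is orthogonal to the cell of $z$, and again $(z,\zeta)\in\Lambda$. By Lemma~\ref{lem:realize}, $\Lambda$ is attainable.

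Steps 2--4 and (N) prove the theorem.
\end{proof}

\subsection{Comparison of the Constraint Classes}

Table~\ref{tab:classes} collects the consequences of Corollaries~\ref{cor:MPVC} and~\ref{cor:M} for four standard classes. Corollary~\ref{cor:M} also shows that M-stationarity is not attainable for or-constraints $\{z_1\le0\}\cup\{z_2\le0\}$, or for a cardinality constraint combined with $z\ge0$ when $0<s<d$.

\begin{table}[htb]
\caption{Optimal guarantees, with the coordinate hyperplanes as arrangement}\label{tab:classes}
\centering
\begin{tabular}{llll}
\toprule
class & cone $D$ & optimal rules & M attainable\\
\midrule
vanishing & $z_2\ge0,\ z_1z_2\le0$ & T, ray rule, line rule & no\\
complementarity & $z\ge0,\ z_1z_2=0$ & C, A & no\\
switching & $z_1z_2=0$ & M & yes\\
cardinality & $|\supp z|\le s$ & M & yes\\
\bottomrule
\end{tabular}
\end{table}

The classification also explains the special role that the sign condition $\eta^G\ge0$ plays in \cite{HPPSS}. For complementarity constraints, both optimal rules lie within weak stationarity. For vanishing constraints, only one of the three does, and the global regularization attains it. The feasible set of the nonsmooth regularization in \cite{HPPSS} consists of a shifted copy of $\mathcal Q$ and a thickened copy of $\mathcal R$, which touch at one point. Keeping these two pieces apart gives the ray rule. The multiplier $(\eta^G,\eta^H)=(-1,0)$ of \cite[Example~3.14]{HPPSS} belongs to this rule.

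\section{Final Remarks}\label{sec:final}

For constraints on pairs of functions, the best guarantees of smooth regularization methods are determined by one choice: which branches of the constraint set are kept connected. Joining branches forces a guarantee to accept mountain passes. Separating them forces it to accept the minimizers of each single branch. In any dimension, both effects can be avoided exactly when \eqref{eq:faces} holds.

The results concern first-order termination criteria and subproblem constraints that do not depend on the objective. They do not restrict methods that also use curvature, descent of function values, or nonsmooth subproblems. They describe what a convergence theorem can assert about all approximate KKT points, and do not predict which of these points a particular solver returns. Finally, the schemes with several sheets encode a discrete choice in the variable $y$. They show that the criteria are sharp, and we make no claim about their numerical efficiency.

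\end{document}
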